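\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{The Doubly Exponential Cost of Compressing the Boolean Cube into Product States,\\ with Noise or with Pauli Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Embeddings based on quantum random access codes let a variational quantum model load three input bits into each qubit of a product state. We determine the cost of going further. Consider a linear quantum model that loads $n$ bits into a product state of $n/r$ qubits, after arbitrary classical preprocessing, and that expresses all functions of degree at most $d$. Assume either that every qubit suffers depolarizing noise at a fixed positive rate, with any entangled measurement allowed, or that the qubits are measured individually in Pauli bases, with or without noise. We prove that, once $r$ exceeds a constant, some parity of at most $d$ bits has single-shot variance $\exp(\Omega(d\,2^{r/\kappa}/r))$. Here $\kappa$ is $1$, $2$ or $3$ for qubits prepared in equatorial, pure or mixed states. Conversely, for $d\le 2^{-Cr}n$ with $C$ an absolute constant, we construct such a model in which all these parities have variance $\exp(O(d\,2^{r/\kappa}r))$. Under either assumption, it follows that the least number of qubits compatible with a fixed degree and polynomially many shots is $(1+o(1))\,n/(\kappa\log_2\log_2 n)$. Under either assumption, we also show that random access codes with product codewords have worst-case bias doubly exponentially small in $r$, whereas correlated codewords are known to reach bias of order $r^{-1/2}$. For noiseless pure states with entangled measurements we obtain only a singly exponential lower bound on the variance.
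\end{abstract}

\begin{IEEEkeywords}
quantum machine learning, expressivity, Boolean cube, quantum random access codes, product states, shot noise
\end{IEEEkeywords}

\section{Introduction}
Many learning tasks have categorical inputs. After binary encoding, such a task asks for a real-valued function on the Boolean cube $\B^n=\{0,1\}^n$. A \emph{variational linear quantum model} approaches it by preparing an $m$-qubit state $\rho(\bm b)$ and reporting the expectation $\Tr[\bm O\rho(\bm b)]$ of a trained observable. On a small device one would like $\rho(\bm b)$ to be a product state, since that takes one layer of single-qubit operations. One would also like the \emph{compression ratio} $r:=n/m$ to be large. This article is about the price of asking for both.

Herman \etal~\cite{herman} analyzed two product embeddings. Their phase embedding has $r=1$ and expresses every function. The embedding of Yano \etal~\cite{yano}, built from quantum random access codes (QRACs), has $r=3$. Herman \etal\ showed that it expresses the parities that take at most one bit from each qubit, and that an ensemble of $n!$ such models expresses every function of degree at most $n/3$. They asked what can be expressed when the spectrum of the observable is fixed. They also pointed out that trainable maps from bits to rotation angles \cite{thumwanit} come with no guarantee of expressivity. A rotation angle can hold any number of bits, so it is natural to ask how large $r$ can be made, and how large the observables must then become.

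The known limits are of two kinds. The first kind restricts the decoder severely. One qubit cannot give random access to four bits with a positive worst-case bias \cite{hayashi}, and Liu \cite{liu} showed that observables of Pauli weight one have no positive worst-case bias when $r>3$. The second kind applies to all embeddings. Jerbi \etal~\cite{jerbi} showed that expressing all $2^n$ parities takes $\Omega(n)$ qubits. Nayak \cite{nayak} bounded the bias of a QRAC by $O(r^{-1/2})$. For parities of $d=o(n)$ bits, Ben-Aroya \etal~\cite{brw} proved the bound $O(1/r)^{d/2}$, which Doriguello and Montanaro \cite{dm} extended to other functions. For fixed $d$, these bounds on the bias are attained up to constants by classical codes with correlated bits \cite{antv,dm}. They therefore allow a cost that is polynomial in $r$. Counting sign patterns, as is done for low-rank tensors in \cite{khavari}, does use the product structure. However, it only gives $r=O(\log m)$, which is no constraint when $r$ is fixed.

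We show that for product embeddings the cost is doubly exponential in $r$. We do so in two settings.
\begin{enumerate}
\item[(N)] Every qubit is depolarized at a fixed rate $\gamma\in(0,\frac12]$ after the embedding. The measurement is arbitrary, so the trainable circuit may be universal.
\item[(P)] The noise rate is any $\gamma\in[0,\frac12]$, including zero. The qubits are measured one at a time in Pauli bases, possibly adaptively, and the outcomes of a shot are processed arbitrarily.
\end{enumerate}

Our main tool replaces the output of a model by a Taylor polynomial of low degree. The closest earlier work is that of Huang \etal~\cite{hcp} and Chen \etal~\cite{chen}, who approximate bounded observables by low-degree polynomials when the input state is drawn from a suitable distribution, such as a product distribution. We use the same decay of high-order terms. In our problem, however, the states are chosen by the designer of the embedding and follow no such distribution. We therefore keep the state fixed and randomize the center of the expansion. Taylor expansion of multilinear functions along a line also appears in \cite{chatto}. The counting step that follows is in the spirit of Smolensky \cite{smolensky} and Nayak \cite{nayak}. Our construction uses a real-valued version of the batch codes of Ishai \etal~\cite{ikos}, with recovery sets taken from a sparse graph as in Dimakis \etal~\cite{dgrs}.

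\subsection{Main Results}
Let $\kappa=1,2,3$ according to whether the qubits are prepared in equatorial, pure or mixed states. The \emph{cost} $\Lambda$ of a model bounds the root mean square of a single-shot outcome when the model outputs a parity, so that about $\Lambda^2$ shots are needed. Logarithms are in base two. The following statements hold in both (N) and (P) once $r$ exceeds a constant. In (N), the constants of the lower bounds depend on $\gamma$.
\begin{enumerate}
\item Every product embedding that expresses all parities of at most $d$ bits has $\log\Lambda=\Omega(d\,2^{r/\kappa}/r)$. This remains true if a root-mean-square error of $1/r$ is tolerated (Theorem~\ref{thm:lower}).
\item Every QRAC with product codewords and no shared randomness has worst-case bias $\exp(-\Omega(2^{r/3}/r))$ (Theorem~\ref{thm:qrac}).
\item For $d\le2^{-Cr}n$, with $C$ an absolute constant, a single product embedding expresses all functions of degree at most $d$ exactly, with $\log\Lambda=O(d\,2^{r/\kappa}r)$ (Theorem~\ref{thm:upper}). In this range, the exponents $r/\kappa$ and $r/3$ above are therefore optimal.
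\item For fixed $d$ and a cost polynomial in $n$, the least number of qubits is $(1+o(1))\,n/(\kappa\log\log n)$ (Corollary~\ref{cor:main}).
\end{enumerate}
The lower bounds concern measurements of one copy of the state, as in a linear model. They do not cover noiseless states combined with entangled measurements. For noiseless pure states we prove only $\Lambda=2^{\Omega(r)}$ in that case.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes notation and defines the models and their cost. Section~\ref{sec:main} proves the approximation lemma and the two lower bounds, and then gives the construction. Section~\ref{sec:concl} discusses what remains open. The appendices supply the graph used in the construction and the weaker bound for the noiseless entangled case.

\section{Preliminaries}\label{sec:prelim}
\subsection{Fourier Analysis on the Boolean Cube}
For $\bm s\in\B^n$, let $\wt(\bm s)$ be its Hamming weight and let $\chi_{\bm s}(\bm b):=(-1)^{\bm s\cdot\bm b}$ be the corresponding \emph{parity}. The parities are orthonormal under the uniform distribution, and every $g:\B^n\to\R$ has a unique expansion $g=\sum_{\bm s}\widehat g(\bm s)\chi_{\bm s}$. The \emph{degree} of $g$ is the largest $\wt(\bm s)$ with $\widehat g(\bm s)\ne0$. The symbol $\E_{\bm b}$ denotes the uniform average. We write $H$ for the binary entropy function and use the standard bound $H(x)\le2\sqrt x$.

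\subsection{Linear Quantum Models with Product Embeddings}
Write $(\mathsf P^{1},\mathsf P^{2},\mathsf P^{3}):=(\mathsf X,\mathsf Y,\mathsf Z)$. For $\bm u=(u_1,\dots,u_m)\in(\R^3)^m$, put
\begin{equation}
\sigma(\bm u):=\bigotimes_{i=1}^m\frac12\Big(\mathbb I+\sum_{\alpha=1}^3u_{i,\alpha}\mathsf P^{\alpha}\Big).
\end{equation}
A polynomial in $\bm u$ is \emph{block-affine} if it is affine in each $u_i$ when the other blocks are fixed. The map $\bm u\mapsto\Tr[\bm O\sigma(\bm u)]$ is block-affine for every observable $\bm O$. Its total degree can be as large as $m$.

Let $\mathcal S_3$ be the unit ball of $\R^3$, let $\mathcal S_2$ be the unit sphere, and let $\mathcal S_1$ be the equator, on which the third coordinate vanishes. A \emph{product embedding of type $\kappa$} with noise rate $\gamma$ is a map
\begin{equation}
\rho(\bm b)=\sigma(\bm u(\bm b)),\qquad \bm u:\B^n\to\mathcal U_\kappa:=\big((1-\gamma)\mathcal S_\kappa\big)^m .
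\end{equation}
The function $\bm u$ is arbitrary, so each qubit may depend on the whole input. The phase and QRAC embeddings in \cite{herman} have types $1$ and $2$. Ensembles and parallel repetitions of product embeddings are again product embeddings, with $m$ the total number of qubits.

A \emph{readout} is a measurement of one copy of the state, with an outcome $R$ that takes finitely many real values. Its mean has the form $\Tr[\bm O\rho(\bm b)]$, and this is the output of the linear model. In a \emph{Pauli readout}, each qubit is measured at most once, in the $\mathsf X$, $\mathsf Y$ or $\mathsf Z$ basis. The next qubit and basis may depend on earlier outcomes and on private coins, and $R$ is any function of the resulting record. The \emph{allowed} readouts are all readouts in (N), and the Pauli readouts in (P).

We say that an embedding \emph{expresses degree $d$ with cost $\Lambda\ge1$ and error $\varepsilon$} if, for each $\bm s$ with $\wt(\bm s)\le d$, there is an allowed readout $R_{\bm s}$ with
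\begin{equation}\label{eq:cost}
\E_{\bm b}\big(\E[R_{\bm s}\mid\bm b]-\chi_{\bm s}(\bm b)\big)^2\le\varepsilon^2,
\qquad
\E_{\bm b}\,\E[R_{\bm s}^2\mid\bm b]\le\Lambda^2 .
\end{equation}
When $\varepsilon=0$, the second condition says that the single-shot variance, averaged over inputs, is at most $\Lambda^2-1$. In that case every $g$ of degree at most $d$ is expressed as well, by sampling $\bm s$ with probability proportional to $|\widehat g(\bm s)|$ and rescaling.

A lower bound on the cost also bounds the size of the observables. Measuring $\bm O$ in its eigenbasis gives $|R|\le\|\bm O\|$, so in (N) it bounds the operator norm. For (P), expand $\bm O=\sum_{\bm P}c_{\bm P}\bm P$ in Pauli strings and put $\|\bm O\|_{\rm P}:=\sum_{\bm P}|c_{\bm P}|$. Suppose that $\|\bm O\|_{\rm P}\le\Lambda$. Choose $\bm P$ with probability $|c_{\bm P}|/\Lambda$, measure its factors, and output their product times $\Lambda\operatorname{sgn}(c_{\bm P})$. With the remaining probability, output $\pm\Lambda$ at random. This is a Pauli readout with mean $\Tr[\bm O\rho]$ and outcomes $\pm\Lambda$.

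\section{Compressed Product Embeddings for the Boolean Cube}\label{sec:main}
The lower bounds rest on one principle. Given $O(m)$ bits of advice about the state, the mean of a readout of cost $\Lambda$ is close to a polynomial of degree about $\log\Lambda$ in the Bloch vectors. The same advice serves all readouts. Polynomials of degree $K$ in $\kappa m$ parameters can resolve only about $\kappa m\log K$ bits, which leads to $r\lesssim\kappa\log\log\Lambda$.

\subsection{Taylor Expansion at a Random Point}
We first replace each Bloch vector by a random point of a finite set. This is the only place where the assumptions (N) and (P) are used. The description of Pauli measurements by a cube around the Bloch ball is standard; see, for example, \cite{ratanje}.

\begin{lemma}\label{lem:finite}
There is a finite set $\mathcal V\subset\R^3$, of size $O(1/\gamma)$ in (N) and of size $8$ in (P), with the following properties. Its convex hull contains $(1-\gamma)\mathcal S_3$. Moreover, for any allowed readout, let $F$ and $G$ be the block-affine polynomials that give its first and second moments in the state $\sigma(\bm u)$. Then $F^2\le G$ on $\mathcal V^m$.
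\end{lemma}
\begin{proof}
In (N), let $\mathcal V$ be a net of the unit sphere of angular radius $\arccos(1-\gamma)$, which needs $O(1/\gamma)$ points. The support function of its convex hull is at least $1-\gamma$ in every direction. Each $\bm z\in\mathcal V^m$ gives a physical state $\sigma(\bm z)$, so $F(\bm z)^2\le G(\bm z)$.

In (P), let $\mathcal V:=\{\pm1\}^3$. For any $\bm u\in[-1,1]^{3m}$, run the readout classically, answering a measurement of $\mathsf P^\alpha$ on qubit $i$ with $\pm1$ with probability $(1\pm u_{i,\alpha})/2$. No qubit is measured twice, so the probability of each record is block-affine in $\bm u$. It agrees with the quantum probability on $\mathcal S_3^m$, a set with nonempty interior. Thus $F$ and $G$ are the first two moments of a random variable at every point of $[-1,1]^{3m}$, and $F^2\le G$ there.
\end{proof}

Let $\mathcal Y\subset\R^3$ be the set of averages of $16$ points of $\mathcal V$, with repetition allowed, so that $|\mathcal Y|\le|\mathcal V|^{16}$. Let $T^K_{\bm y}F$ denote the Taylor polynomial of $F$ of total degree $K$ centered at $\bm y$.

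\begin{lemma}\label{lem:taylor}
For every $\bm u\in\mathcal U_3$ there is a distribution $\mu_{\bm u}$ on $\mathcal Y^m$ such that, for every allowed readout with moments $F,G$ and every integer $K\ge0$,
\begin{equation}
\E_{\bm y\sim\mu_{\bm u}}\big(T^K_{\bm y}F(\bm u)-F(\bm u)\big)^2\le4^{-K}G(\bm u).
\end{equation}
\end{lemma}
\begin{proof}
Choose independent random points $z_i\in\mathcal V$ with $\E z_i=u_i$. Since $G$ is block-affine, Lemma~\ref{lem:finite} gives
\begin{equation}\label{eq:second}
\E F(\bm z)^2\le\E G(\bm z)=G(\bm u).
\end{equation}
Let $\bm y$ be the average of $16$ independent copies of $\bm z$, and let $\mu_{\bm u}$ be its distribution. It does not depend on the readout.

Expand $F$ around $\bm u$ as
\begin{equation}
F(\bm u+\bm\xi)=\sum_{S\subseteq[m]}L_S(\bm\xi),\qquad
L_S(\bm\xi)=\Big\langle D_S,\bigotimes_{i\in S}\xi_i\Big\rangle,
\end{equation}
where the tensors $D_S$ depend on $F$ and $\bm u$, and $L_\varnothing=F(\bm u)$. Suppose that the blocks $\xi_i$ are independent and centered, with covariance matrices $\Sigma_i$. Then the $L_S(\bm\xi)$ are pairwise orthogonal, and $\E L_S(\bm\xi)^2=\langle D_S,(\bigotimes_{i\in S}\Sigma_i)D_S\rangle$. Put $a_S:=\E L_S(\bm z-\bm u)^2$. By \eqref{eq:second} we have $\sum_Sa_S\le G(\bm u)$. Averaging divides each covariance by $16$, so
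\begin{equation}
\E L_S(\bm y-\bm u)^2=16^{-|S|}a_S .
\end{equation}

On the line from $\bm y$ to $\bm u$ we have
\begin{equation}
F\big(\bm y+\tau(\bm u-\bm y)\big)=\sum_S(1-\tau)^{|S|}L_S(\bm y-\bm u).
\end{equation}
The value $T^K_{\bm y}F(\bm u)$ is obtained by discarding the powers of $\tau$ above $K$ and setting $\tau=1$. This gives $L_S(\bm y-\bm u)$ the coefficient $\sum_{j\le K}(-1)^j\binom{|S|}{j}$. The coefficient is $1$ for $S=\varnothing$, it is $0$ for $1\le|S|\le K$, and it is at most $2^{|S|}$ in absolute value otherwise. By orthogonality, the mean square error is at most
\begin{equation}
\sum_{|S|>K}4^{|S|}16^{-|S|}a_S\le4^{-K}G(\bm u).\qedhere
\end{equation}
\end{proof}

\subsection{Lower Bound for Low-Degree Functions}
The type $\kappa$ enters through the following count.

\begin{lemma}\label{lem:dim}
The polynomials of total degree at most $D$ span a space of functions on $\mathcal U_\kappa$ whose dimension is at most $2^m\big(e(1+D/m)\big)^{\kappa m}$.
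\end{lemma}
\begin{proof}
There are $\binom{D+\kappa m}{\kappa m}\le(e(1+D/m))^{\kappa m}$ monomials of degree at most $D$ in the variables $u_{i,\alpha}$ with $\alpha\le\kappa$. This settles $\kappa=3$. For $\kappa<3$, we have $u_{i,\kappa+1}^2=(1-\gamma)^2-\sum_{\alpha\le\kappa}u_{i,\alpha}^2$ on $\mathcal U_\kappa$, and $u_{i,3}=0$ when $\kappa=1$. These relations reduce the exponent of each $u_{i,\kappa+1}$ to $0$ or $1$ without raising the degree, which accounts for the factor $2^m$.
\end{proof}

\begin{theorem}\label{thm:lower}
In each of the settings (N) and (P) there are constants $c,r_0>0$, depending only on $\gamma$ in (N) and absolute in (P), such that the following holds. Let $r=n/m\ge r_0$ and $1\le d\le n$. If a product embedding of type $\kappa$ expresses degree $d$ with cost $\Lambda$ and error $1/r$, then
\begin{equation}
\log\Lambda\ge c\,\frac{d\,2^{r/\kappa}}{r}.
\end{equation}
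\end{theorem}
\begin{proof}
Assume $r\ge2$ and put $K:=\lceil\log(r\Lambda)\rceil$. Let $F_{\bm s}$ be the first-moment polynomial of $R_{\bm s}$. Draw $\bm b$ uniformly, and then draw $\bm y$ from $\mu_{\bm u(\bm b)}$. By Lemma~\ref{lem:taylor}, the conditions \eqref{eq:cost} and the triangle inequality, every $\bm s$ with $\wt(\bm s)\le d$ satisfies
\begin{equation}\label{eq:approx}
\E\big(T^K_{\bm y}F_{\bm s}(\bm u(\bm b))-\chi_{\bm s}(\bm b)\big)^2\le\big(2^{-K}\Lambda+1/r\big)^2\le4/r^2 .
\end{equation}

Partition $[n]$ into $L:=\lceil n/d\rceil$ groups, of sizes $d_\ell\le d$. Note that $L\le n$ and $Ld\le2n$. For the $\ell$-th group, define two vectors indexed by the $\bm s$ supported in that group:
\begin{equation}
v_\ell(\bm b):=2^{-d_\ell/2}\big(\chi_{\bm s}(\bm b)\big)_{\bm s},\qquad
\phi_{\ell,\bm y}(\bm u):=2^{-d_\ell/2}\big(T^K_{\bm y}F_{\bm s}(\bm u)\big)_{\bm s}.
\end{equation}
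The $2^{d_\ell}$ values of $v_\ell$ form an orthonormal basis. Hence the vectors $v(\bm b):=\bigotimes_\ell v_\ell(\bm b)$ form an orthonormal basis of $\R^{2^n}$. Put $\Delta_\ell:=\|\phi_{\ell,\bm y}(\bm u(\bm b))-v_\ell(\bm b)\|^2$. By \eqref{eq:approx}, $\E\Delta_\ell\le4/r^2$.

The approximation can fail badly on a few groups, so we add those groups to the advice. A \emph{hint} $h$ consists of a point $\bm y\in\mathcal Y^m$, a set $B\subseteq[L]$, and one of the possible values of $v_\ell$ for each $\ell\in B$. Give it the weight $\omega(h):=\theta^{|B|}$, where $\theta:=2^{-d}/r$. Then
\begin{equation}\label{eq:weights}
\sum_h\omega(h)\le|\mathcal Y|^m(1+1/r)^L\le(e|\mathcal Y|)^m .
\end{equation}
Let $\Phi_h(\bm u)$ be the tensor product whose $\ell$-th factor is the vector specified by $h$ if $\ell\in B$, and is $\phi_{\ell,\bm y}(\bm u)$ otherwise. Let $\Pi_h$ be the orthogonal projector onto the span of $\{\Phi_h(\bm u):\bm u\in\mathcal U_\kappa\}$. The entries of $\Phi_h$ are polynomials of degree at most $KL$, and $KL/m\le2Kr/d$. Lemma~\ref{lem:dim} therefore gives
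\begin{equation}\label{eq:rank}
\sum_{\bm b}\|\Pi_hv(\bm b)\|^2=\operatorname{rank}\Pi_h\le2^m\big(e(1+2Kr/d)\big)^{\kappa m}.
\end{equation}

We now bound $Z(\bm b):=\sum_h\omega(h)\|\Pi_hv(\bm b)\|^2$ from below. Given $\bm b$ and $\bm y$, consider the hint $h$ with this $\bm y$, with $B=\{\ell:\Delta_\ell>\frac12\}$, and with the true values $v_\ell(\bm b)$ for $\ell\in B$. For $\ell\notin B$, the unit vector $v_\ell(\bm b)$ has squared distance at most $\Delta_\ell$ from the line spanned by $\phi_{\ell,\bm y}(\bm u(\bm b))$. Its projection onto that line thus has squared length at least $1-\Delta_\ell$. Projecting $v(\bm b)$ onto the line spanned by $\Phi_h(\bm u(\bm b))$ shows that
\begin{equation}
Z(\bm b)\ge\theta^{|B|}\prod_{\ell\notin B}(1-\Delta_\ell)\ge\theta^{2\sum_\ell\Delta_\ell}.
\end{equation}
The last step uses $\theta\ge\theta^{2\Delta}$ for $\Delta>\frac12$, and $1-\Delta\ge4^{-\Delta}\ge\theta^{2\Delta}$ for $0\le\Delta\le\frac12$. We have $L\log(1/\theta)\le n(2+\log r)\le2nr$. By Jensen's inequality,
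\begin{equation}\label{eq:Z}
\E_{\bm b}Z(\bm b)\ge\theta^{8L/r^2}\ge2^{-16m}.
\end{equation}

Combining \eqref{eq:weights}, \eqref{eq:rank} and \eqref{eq:Z}, and taking $m$-th roots, we obtain
\begin{equation}\label{eq:master}
2^r\le C_0\,(1+2Kr/d)^\kappa,\qquad C_0:=2^{17}e^4|\mathcal Y| .
\end{equation}
It follows that
\begin{equation}
\log\Lambda\ge K-1-\log r\ge\frac d{2r}\Big(\frac{2^{r/\kappa}}{C_0}-1\Big)-1-\log r .
\end{equation}
The right side is at least $d\,2^{r/\kappa}/(4C_0r)$ as soon as $2^{r/3}\ge C_0\big(2+4r(1+\log r)\big)$. This proves the theorem with $c=1/(4C_0)$.
\end{proof}

In (N) we have $C_0=O(\gamma^{-16})$. The proof therefore gives $\log\log\Lambda\ge\log d+(1-o(1))r/\kappa$ even when the noise rate decays with $r$, provided that $\gamma=2^{-o(r)}$.

\subsection{Lower Bound for Random Access Codes}
For classification it is enough that the output has the correct sign, and its magnitude may vary with the input. Theorem~\ref{thm:lower} does not cover this situation. We now show that the cost remains doubly exponential, even for the $n$ labels $b_1,\dots,b_n$. An embedding is a QRAC with \emph{worst-case bias} $\beta>0$ if there are allowed readouts $R_1,\dots,R_n$ with outcomes $\pm1$ such that
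\begin{equation}
\Pr\big[R_j=(-1)^{b_j}\mid\bm b\big]\ge\frac{1+\beta}2\qquad\text{for all }\bm b\text{ and }j.
\end{equation}
The encoder and decoder share no randomness.

We use Warren's theorem \cite{warren} in the following form \cite{gj}. If $n\ge N$ and $K\ge1$, then $n$ real polynomials of degree at most $K$ in $N$ variables take at most $(8eKn/N)^N$ sign patterns in $\{-,0,+\}^n$.

\begin{theorem}\label{thm:qrac}
In each of the settings (N) and (P) there are constants $c,r_0>0$, depending only on $\gamma$ in (N) and absolute in (P), such that the following holds. If a product embedding with $r\ge r_0$ is a QRAC with worst-case bias $\beta$, then $\log(1/\beta)\ge c\,2^{r/3}/r$.
\end{theorem}
\begin{proof}
Assume $r\ge3$ and put $K:=\lceil\log(r/\beta)\rceil$. The first moment $F_j$ of $R_j$ satisfies $(-1)^{b_j}F_j(\bm u(\bm b))\ge\beta$, and the second moment is $1$. For fixed $\bm b$ and $j$, Lemma~\ref{lem:taylor} and Markov's inequality give
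\begin{equation}
\Pr_{\bm y\sim\mu_{\bm u(\bm b)}}\big[(-1)^{b_j}\,T^K_{\bm y}F_j(\bm u(\bm b))\le0\big]\le4^{-K}\beta^{-2}\le r^{-2}.
\end{equation}
Hence, for every $\bm b$, there is a $\bm y\in\mathcal Y^m$ for which the string $\big(\bm 1[T^K_{\bm y}F_j(\bm u(\bm b))<0]\big)_{j\in[n]}$ differs from $\bm b$ in at most $n/r^2$ positions.

For each $\bm y$, Warren's theorem with $N=3m$ leaves at most $(8eKr/3)^{3m}$ possibilities for this string. A Hamming ball of radius $n/r^2$ has at most $2^{nH(1/r^2)}\le4^m$ points. The balls around all these strings cover $\B^n$, so
\begin{equation}
2^r\le4|\mathcal Y|\,(8eKr/3)^3 .
\end{equation}
Thus $K=\Omega(2^{r/3}/r)$. Since $\log(1/\beta)\ge K-1-\log r$, the claim follows for large $r$.
\end{proof}

For comparison, the codes of Ambainis \etal~\cite{antv} have worst-case bias $\Theta(r^{-1/2})$ when $r$ is fixed and $n$ is large. Their codewords are mixtures of computational basis states. They can be read in the $\mathsf Z$ basis, and a classical error-correcting code protects them from the noise in (N) at a constant loss in $r$. The gap between $r^{-1/2}$ and Theorem~\ref{thm:qrac} therefore comes from the absence of correlations between the qubits. Classical correlations are enough to close it.

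\subsection{Checksum Embedding}
We now show that the lower bounds are nearly attained. We write about $r/\kappa$ bits into each free Bloch coordinate. A function of those bits is a polynomial of degree about $2^{r/\kappa}$ in the coordinate, whereas a linear model is affine in each qubit. To bridge the difference, we add a small fraction of qubits that store averages of coordinates. A coordinate can then be estimated from many disjoint sets of qubits, and a product of these estimates is an unbiased estimate of a power of it.

Consider a bipartite graph between \emph{data nodes} and \emph{check nodes}, and let $\Gamma(A)$ be the set of neighbors of a check $A$. The \emph{recovery set} of an edge $(j,A)$ is
\begin{equation}
\mathcal R(j,A):=\{A\}\cup\big(\Gamma(A)\setminus\{j\}\big).
\end{equation}
The next lemma is proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
Let $p,w,d,M$ be positive integers with $p+2\le w$, $w\mid M$ and $M\ge(36w)^{21}d$. There is a bipartite graph with $M$ data nodes and $(p+2)M/w$ check nodes, each check of degree $w$, with the following property. For any set $J$ of at most $d$ data nodes, one can choose $p$ edges at each $j\in J$ so that all $p|J|$ recovery sets are pairwise disjoint.
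\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $\kappa\in\{1,2,3\}$, $\gamma\in[0,\frac12]$, $r=n/m\ge2$ and $1\le d\le2^{-Cr}n$. Then there is a product embedding $\rho$ of type $\kappa$ on $m$ qubits such that every $\bm s$ with $\wt(\bm s)\le d$ has an observable $\bm O_{\bm s}$ satisfying
\begin{equation}
\Tr[\bm O_{\bm s}\rho(\bm b)]=\chi_{\bm s}(\bm b)\quad\text{for all }\bm b,\qquad
\log\|\bm O_{\bm s}\|_{\rm P}\le C\,d\,2^{r/\kappa}r .
\end{equation}
In particular, $\rho$ expresses degree $d$ with error $0$ and cost $2^{Cd2^{r/\kappa}r}$ using Pauli readouts.
\end{theorem}
\begin{proof}
Put
\begin{equation}
a:=\lceil r/\kappa\rceil+2,\qquad q:=2^a,\qquad p:=\kappa q,\qquad w:=a(p+2).
\end{equation}
Let $M$ be the least multiple of $w$ with $\kappa aM\ge n$. We have $q\le8\cdot2^{r/\kappa}$ and $w=2^{O(r)}$. For $C$ large enough, the hypothesis $n\ge2^{Cr}d$ therefore gives both $M\ge(36w)^{21}d$ and $m\ge2aw$. Take the graph of Lemma~\ref{lem:graph} and assign one qubit to each node. Since $n/\kappa\le m(a-2)$, the number of nodes is
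\begin{equation}
M\Big(1+\frac1a\Big)\le m\,\frac{(a-2)(a+1)}{a^2}+2w\le m-\frac ma+2w\le m .
\end{equation}
Any remaining qubits are put in a fixed state.

Pad $\bm b$ with zeros and cut it into $\kappa M$ words of $a$ bits. Read the words as integers $x_{j,\alpha}\in\{0,\dots,q-1\}$, where $j\in[M]$ and $\alpha\in[\kappa]$. For a data node $j$, a check node $A$ and $\alpha\in[\kappa]$, set
\begin{equation}
u_{j,\alpha}:=\frac{x_{j,\alpha}}{4q},\qquad
u_{A,\alpha}:=\frac1w\sum_{i\in\Gamma(A)}u_{i,\alpha}.
\end{equation}
These numbers lie in $[0,\frac14]$, and $\sqrt3/4<1-\gamma$. The other coordinates can therefore be chosen so that every Bloch vector lies in $(1-\gamma)\mathcal S_\kappa$. This defines $\rho$.

For an edge $(j,A)$ and $\alpha\in[\kappa]$, consider the observable
\begin{equation}
\bm E_{j,\alpha,A}:=4q\Big(w\,\mathsf P^\alpha_A-\sum_{i\in\Gamma(A)\setminus\{j\}}\mathsf P^\alpha_i\Big).
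\end{equation}
It is supported on $\mathcal R(j,A)$ and has expectation $x_{j,\alpha}$ in $\rho(\bm b)$. For $0\le l<q$ it satisfies $\|\bm E_{j,\alpha,A}-l\,\mathbb I\|_{\rm P}\le8qw$.

Fix $\bm s$ with $\wt(\bm s)\le d$. Then $\chi_{\bm s}$ is a product of at most $d$ factors $g(x_{j,\alpha})$, one for each word that $\bm s$ meets, where each $g$ takes values in $\{\pm1\}$. Apply Lemma~\ref{lem:graph} to the data nodes that hold these words. A node holds $\kappa$ words, so each word receives $q$ edges of its own, say $(j,A_0),\dots,(j,A_{q-1})$. Newton's interpolation formula on $\{0,\dots,q-1\}$ reads
\begin{equation}
g(x)=\sum_{k=0}^{q-1}\frac{g_k}{k!}\prod_{l=0}^{k-1}(x-l),\qquad
g_k:=\sum_{i=0}^k(-1)^{k-i}\binom ki g(i),
\end{equation}
and $|g_k|\le2^k$. Associate with the word the observable
\begin{equation}\label{eq:word}
\sum_{k=0}^{q-1}\frac{g_k}{k!}\prod_{l=0}^{k-1}\big(\bm E_{j,\alpha,A_l}-l\,\mathbb I\big).
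\end{equation}
The factors act on disjoint sets of qubits and $\rho(\bm b)$ is a product state. Hence \eqref{eq:word} has expectation $g(x_{j,\alpha})$. Its norm $\|\cdot\|_{\rm P}$ is at most $\sum_{k<q}(16qw)^k\le(16qw)^q$.

Let $\bm O_{\bm s}$ be the product of the observables \eqref{eq:word} over the words that $\bm s$ meets. Their supports are again disjoint. Thus $\bm O_{\bm s}$ has expectation $\chi_{\bm s}(\bm b)$, and $\log\|\bm O_{\bm s}\|_{\rm P}\le dq\log(16qw)=O(d\,2^{r/\kappa}r)$.
\end{proof}

For any constant $r$, a single model on $n/r$ qubits thus expresses all functions up to a degree linear in $n$. For $\kappa=1$ its embedding is still a layer of Hadamard gates followed by $\mathsf Z$ rotations. The constant $2^{-Cr}$ is small, so the theorem does not reach the full range $d\le n/3$ of the ensemble in \cite{herman}.

\begin{corollary}\label{cor:main}
Fix one of the settings (N) and (P), a noise rate $\gamma$ and a type $\kappa$. The $O(1)$ terms below depend only on $\gamma$.
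\begin{enumerate}
\item For $r$ large enough and $1\le d\le2^{-Cr}n$, the infimum $\Lambda^*$ of the costs with which a product embedding of type $\kappa$ expresses degree $d$ without error satisfies
\[
\big|\log\log\Lambda^*-\log d-r/\kappa\big|\le\log r+O(1).
\]
\item For $r$ large enough and $n\ge2^{Cr}$, the supremum $\beta^*$ of the worst-case biases of product QRACs of type $3$ satisfies
\[
\big|\log\log(1/\beta^*)-r/3\big|\le\log r+O(1).
\]
\item For fixed $d\ge1$ and $\eta>0$, the least $m$ for which a product embedding of type $\kappa$ expresses degree $d$ with cost $n^\eta$ and no error is $(1+o(1))\,n/(\kappa\log\log n)$ as $n\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the second, take $d=1$ in Theorem~\ref{thm:upper}. The readouts of Section~\ref{sec:prelim} have outcomes $\pm\Lambda$, so their signs decode the bits with bias $1/\Lambda$. Theorem~\ref{thm:qrac} gives the converse.

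For the third claim, fix $\delta\in(0,1)$. If $2\le r\le(1-\delta)\kappa\log\log n$, then Theorem~\ref{thm:upper} applies for large $n$ and gives $\log\Lambda=o(\log n)$. If $r\ge(1+\delta)\kappa\log\log n$, then Theorem~\ref{thm:lower} gives $\log\Lambda/\log n\to\infty$.
\end{proof}

These results bear on the question in \cite{herman} about observables of fixed spectrum. Suppose that the spectrum lies in $[-1,1]$ and that the model can output $\lambda\chi_{\bm s}$, with $\lambda>0$, for all $\wt(\bm s)\le d$. Rescaling gives cost $1/\lambda$. In (N), Theorem~\ref{thm:lower} then forces $\lambda\le\exp(-\Omega(d\,2^{r/\kappa}/r))$ for large $r$, whatever the trainable circuit. In the other direction, take $\bm A:=\bm O_{\bm s}/\Lambda$, with the observables and cost of Theorem~\ref{thm:upper}. The operator $\bm A\otimes\mathsf Z+\sqrt{\mathbb I-\bm A^2}\otimes\mathsf X$ is a traceless Hermitian involution, so it is unitarily equivalent to $\mathsf Z^{\otimes(m+1)}$. With one ancilla in the state $|0\rangle$ and a universal trainable circuit, that fixed observable therefore attains $\lambda=1/\Lambda$.

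\section{Conclusion}\label{sec:concl}
Product embeddings can load any constant number of bits per qubit and still express all functions of sufficiently low degree in a single linear model. With noise, or with Pauli readout, the shot cost of doing so is doubly exponential in the number of bits per qubit. In these settings, polynomially many shots buy a saving in qubits of a factor $(\kappa+o(1))\log\log n$ at fixed degree, and no choice of classical preprocessing does better.

Linearity is essential to this conclusion. In the checksum embedding, $O(q^2\log(2d))$ shots suffice to estimate the relevant coordinates, round them, and compute a parity with constant success probability. Nonlinear processing across shots thus brings the cost down to singly exponential in $r$.

Two questions remain. The first is to close the factor $r^2$ between our bounds on $\log\Lambda$. The second is whether Theorem~\ref{thm:lower} holds for noiseless pure states with entangled measurements. Theorem~\ref{thm:upper} applies in that case, but the lower bound in Appendix~\ref{app:pure} is only singly exponential. Lemma~\ref{lem:finite} describes independently prepared qubits by independent hidden variables with finitely many values. The theorem of Pusey \etal~\cite{pbr} rules out such a description for pure states under entangled measurements, so a different argument seems to be needed.

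\appendices
\section{Disjoint Recovery Sets}\label{app:graph}
\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Take $p+2$ independent, uniformly random partitions of $[M]$ into labeled parts of size $w$. Make each part a check node adjacent to its elements. Every data node has degree $p+2$, and there are at most $2M$ nodes in total.

We first show that, with positive probability, every subgraph with $1\le\nu\le10d$ nodes has fewer than $21\nu/20$ edges. Any $k\le M/2$ prescribed pairs of a data node and a check node are all edges with probability at most $(2w/M)^k$. Indeed, when the relevant assignments are revealed one by one, each lands in the prescribed part with conditional probability at most $w/(M-k)$. A set of $\nu$ nodes contains at most $\nu^2/4$ such pairs. Put $k:=\lceil21\nu/20\rceil$, and note that $2w\nu/M\le(36w)^{-20}$. The expected number of subgraphs with $\nu$ nodes and $k$ edges is at most
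\begin{equation}
\binom{2M}{\nu}\binom{\lfloor\nu^2/4\rfloor}{k}\Big(\frac{2w}M\Big)^k
\le\Big(\frac{6M}\nu\Big)^\nu\Big(\frac{2w\nu}M\Big)^{21\nu/20}
=\Big(12w\Big(\frac{2w\nu}M\Big)^{1/20}\Big)^{\nu}\le3^{-\nu}.
\end{equation}
These bounds sum to less than $1$. Fix a graph that has no such subgraph.

Let $J$ be a nonempty set of at most $d$ data nodes. Call an edge $(j,A)$ with $j\in J$ \emph{contested} if $\mathcal R(j,A)$ meets $\mathcal R(j',A')$ for some other edge $(j',A')$ with $j'\in J$. If $A=A'$, then $j\ne j'$ and we obtain the walk $j,A,j'$. If $A\ne A'$, then the two sets share a data node $i\notin\{j,j'\}$, and we obtain the walk $j,A,i,A',j'$. In both cases the walk starts with the contested edge, ends in $J$, and has at most three interior nodes. Each interior node has two distinct neighbors on the walk.

Suppose that every $j\in J$ had three contested edges. The union of the corresponding $3|J|$ walks has $\nu\le10|J|$ nodes. All of them have degree at least $2$ in the union, and those in $J$ have degree at least $3$. The union then has at least $\nu+|J|/2\ge21\nu/20$ edges, a contradiction.

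Hence some $j\in J$ has at least $p$ uncontested edges, and we choose $p$ of them. Their recovery sets are disjoint from one another and from the recovery set of every edge at $J\setminus\{j\}$. Induction on $|J|$, applied to $J\setminus\{j\}$, completes the proof.
\end{proof}

\section{Noiseless Pure States with Arbitrary Readouts}\label{app:pure}
The following bound is Nayak's entropy argument \cite{nayak}, applied to several copies of the state.

\begin{proposition}
Let $\gamma=0$, $\kappa\le2$ and $r\ge2$, and allow all readouts. If a product embedding of type $\kappa$ expresses degree $1$ with cost $\Lambda$ and error $1/r$, then $\Lambda^2\ge(2^{r-3}-2)/r^2$.
\end{proposition}
\begin{proof}
Put $T:=\lceil r^2\Lambda^2\rceil$ and let $\bm b$ be uniform. The average of $T$ shots estimates $(-1)^{b_j}$ with mean square error at most $r^{-2}+\Lambda^2/T\le2/r^2$. Its sign is therefore wrong with probability at most $2/r^2$. By Fano's inequality and the independence of the bits, $\rho(\bm b)^{\otimes T}$ has mutual information at least $n(1-H(2/r^2))\ge n-3m$ with $\bm b$. The $T$ copies of each pure qubit lie in the symmetric subspace, which has dimension $T+1$. The mutual information is thus at most $m\log(T+1)$, and $r^2\Lambda^2+2\ge T+1\ge2^{r-3}$.
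\end{proof}

\end{document}
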